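# The Exchange Rate Between Fixed Inputs and Hidden Units in Networks for Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multilayer perceptron may need $n-1$ threshold hidden units to classify $n$ patterns in $\mathbb R^d$. The circular backpropagation network halves this number by appending one fixed input, the sum of squares. This paper determines what can be gained from $m$ fixed continuous inputs, chosen before the data are seen. With no assumption on the position of the patterns, the optimal number of hidden units is $n/(m+1)$, up to an additive constant independent of $n$. The rate is thus the same in every dimension, whereas the known constructions lose a factor of order $d$. When all three parameters vary, the optimum is $\min\{n,1+(n+d)/m\}$ within a constant factor, except in one range where a factor $\log m$ remains. The single circular input is shown to be exactly as good as any $d/(2n)$ continuous inputs. Finally, three hidden units realize every dichotomy of every $n$ patterns with $\Theta(n+d)$ fixed inputs, while one unit requires $\Theta(nd)$.**

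***Index Terms*—Feedforward neural networks, pattern classification, circular backpropagation, storage capacity, general position**

## I. Introduction

A layered classifier can be made more powerful by adding hidden units, which are trained, or by adding inputs, which are computed from each pattern by a fixed rule. The second option leaves the network and its training procedure unchanged. It is therefore natural to ask how many hidden units one fixed input is worth.

Fixed nonlinear inputs for a single unit were studied by Cover [1]. For one hidden layer, Baum [2] proved that about $n/d$ threshold units realize any dichotomy of $n$ points in general position in $\mathbb R^d$. Without that hypothesis the requirement is $n-1$ units [3], [4]. More recent results on threshold networks [5], [6] replace general position with a separation hypothesis, and use more layers.

Ridella, Rovetta, and Zunino [7] asked for the smallest enlargement of the multilayer perceptron (MLP) that substantially improves its representation power. Their circular backpropagation (CBP) network appends the input $\|x\|^2$, and needs only $\lfloor n/2\rfloor$ hidden units for arbitrary patterns. They argued for its optimality by comparison with other polynomial units. Their analysis does not say whether a different input could do better, or what further inputs could achieve.

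The best answers that we can derive from the later literature use special embeddings. A map is $k$-regular if it sends any $k$ points to independent vectors. Buczyński *et al.* [8] construct such maps with $(d+1)(k-1)$ components. Together with Baum's method, they give about $n(d+1)/m$ hidden units for $m$ added inputs. The neighborly embeddings of Kalai and Wigderson [9] give about $n/(2k)$ units for $2k(k-1)d$ inputs. The factor $d$ is unavoidable along either route, because of a topological obstruction [10]: continuous inputs cannot cheaply put all training sets in general position.

The present work shows that general position is not needed. We allow linear dependences among the patterns, prove that suitable inputs make them scarce in every training set, and let the hidden layer absorb those that remain. The results are the following.

- For fixed $d$ and $m$, the optimal number of hidden units is $n/(m+1)+O(1)$ (Theorem 1).
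- For all $n,d,m$, it has order $\min\{n,1+(n+d)/m\}$, up to a logarithm in one range (Corollary 2).
- If $d\ge 2mn$, no $m$ continuous inputs save even one unit over CBP (Theorem 6).
- Three hidden units need $\Theta(n+d)$ inputs, against $\Theta(nd)$ for one unit (Theorem 7).

## II. A Common Model for Enlarged Networks

### A. The Enlarged Unit

Let $\psi:\mathbb R^d\to\mathbb R^m$ be a fixed map, with $d,m\ge1$. Each pattern $x$ is presented to the network as

$$\xi(x)=(1,x,\psi(x))\in\mathbb R^p,\qquad p=d+m+1 .$$

Let $\mathcal H(t)=1$ for $t>0$, and $\mathcal H(t)=0$ otherwise. A network with $h$ hidden units computes

$$v_0+\sum_{j=1}^h v_j\,\mathcal H\big(w_j\cdot\xi(x)\big). \tag{1}$$

It *realizes* a dichotomy $S=A\cup B$ of a finite set of patterns if (1) is positive on $A$ and negative on $B$. Since the sign of (1) can be reversed, we may assume $|A|\le|B|$. Throughout, $n\ge2$.

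*Definition 1:* Let $h_\psi(n)$ be the least $h$ such that every dichotomy of every set of at most $n$ points of $\mathbb R^d$ is realized with $h$ hidden units. Let $h^*(n,d,m)$ be the minimum of $h_\psi(n)$ over all continuous $\psi$.

The map is chosen first, and the patterns and labels afterwards. In this notation, Theorem 3 of [7] gives $h^*(n,d,m)\le\lfloor n/2\rfloor$.

### B. Flats and Pairs of Units

Span, rank, and independence of patterns will always refer to the vectors $\xi(x)$. Any two distinct patterns are independent.

*Definition 2:* A subset $F$ of $S$ is a *flat* of $S$ if its span contains no other pattern of $S$. A *circuit* is a minimal dependent set.

The following device is due in essence to Baum [2]. Part c) is the principle of sequential learning [11].

*Proposition 1:* Let $S=A\cup B$ be a dichotomy.

a) Let $F$ be a flat of $S$, and let $g$ be a linear form that vanishes at no pattern of $F$. There are two hidden units whose difference is $\operatorname{sign}g$ on $F$ and zero on $S\setminus F$.

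b) If $A$ is covered by $t$ sets whose spans contain no pattern of $B$, then $2t$ units realize the dichotomy.

c) If $F$ is an independent flat and $h$ units realize the dichotomy on $S\setminus F$, then $h+2$ units realize it on $S$.

*Proof:* Choose a linear form $f$ that vanishes on $F$ and at no other pattern of $S$. For small $\epsilon>0$, the difference $\mathcal H(f+\epsilon g)-\mathcal H(f-\epsilon g)$ proves a).

If $g$ is the first coordinate, this difference is the indicator of $F$. To obtain b), add the indicators of the $t$ flats spanned by the given sets, and subtract $1/2$.

For c), let $g$ interpolate the labels $\pm1$ on $F$, and add a large multiple of the difference to the given network. ■

A single pattern of $A$ is always an admissible set in b).

### C. Generic Inputs

For a finite set $T$ of patterns, let $\mathbb Q(T)$ be the field generated by the coordinates of the vectors $\xi(x)$, $x\in T$.

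*Definition 3:* The map $\psi$ is *generic* if, for every finite $T\subset\mathbb R^d$,

$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q(T)\ \ge\ m|T|. \tag{2}$$

Inequalities of this kind were introduced in model theory for generic and Liouville functions [12], [13]. Here (2) expresses that each pattern can be used to satisfy at most $d$ algebraic conditions.

*Proposition 2:* Put $u(x)=x/\sqrt{1+\|x\|^2}$ and

$$\psi_k(x)=\sum_{\alpha\in\mathbb N^d}c_{k\alpha}\,\frac{u(x)^\alpha}{\alpha!},\qquad k=1,\dots,m, \tag{3}$$

where the $c_{k\alpha}$ are independent and uniform in $[-1,1]$. With probability one, $\psi$ is generic.

The proof is in Appendix I. We fix one generic map of the form (3) and call it $\psi^*$. It is real analytic and does not depend on $n$. All our constructions use this map.

A subspace of $\mathbb R^p$ is *defined over $T$* if it has a basis with entries in $\mathbb Q(T)$. Spans of subsets of $T$ are examples, and so are intersections of such spans.

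*Proposition 3:* Let $\psi$ be generic, and let $T$ and $Y$ be disjoint finite sets of patterns. Suppose that each pattern of $Y$ lies in some subspace of dimension at most $j$ defined over $T$. Then

$$(m+1-j)\,|Y|\le d\,|T|. \tag{4}$$

*Proof:* The first coordinate of $\xi(y)$ is one. Hence, for $y\in Y$, the vector $\xi(y)$ lies in an affine space of dimension at most $j-1$ defined over $\mathbb Q(T)$. Adjoining it raises the transcendence degree by at most $j-1$. By (2),

$$m(|T|+|Y|)\le(d+m)|T|+(j-1)|Y|,$$

which is (4). ■

*Corollary 1:* For generic $\psi$, any $s\ge1$ patterns of rank $r$ satisfy

$$(s-r)(m+1-r)\le dr,\qquad\text{and hence}\qquad \frac sr\le\frac{s+p}{m+1}. \tag{5}$$

*Proof:* Apply (4) with $T$ a basis, $Y$ the remaining patterns, and $j=r$. Expanding the product gives $s(m+1)\le r(p+s-r)$. ■

*Proposition 4:* For $\psi^*$, there is an integer $L$ such that no subspace of dimension at most $m+1$ contains more than $L$ patterns.

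The proof is in Appendix II. Corollary 1 and Proposition 4 are close to classical general-position theorems [14] and to constructions of subspace-evasive varieties [15]. Proposition 3 also controls many different subspaces at once, and this is what yields the exact rate.

## III. Properties of the Enlarged Network

### A. The Alternate-Labels Bound

The alternate-labels problem [4], [7] remains an obstacle whatever inputs are added. This follows from a standard use of Ramsey's theorem.

*Proposition 5:* Every map $\psi$, continuous or not, satisfies $h_\psi(n)\ge\lceil(n-1)/(m+1)\rceil$.

*Proof:* Take an infinite sequence of distinct points on a line. Its rank is at most $m+2$. Pass to an infinite subsequence of least possible rank $q$, and fix a basis of its span. Color each increasing $q$-tuple by the sign of its determinant. Ramsey's theorem gives an infinite subsequence on which the color is constant, and the color is nonzero by the minimality of $q$.

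By Cramer's rule, any $q+1$ terms of this subsequence satisfy a linear relation whose coefficients strictly alternate in sign. A linear form therefore cannot be alternately positive and nonpositive on them. Thus a hidden unit changes value at most $q-1\le m+1$ times along the subsequence.

Label $n$ terms alternately. Each of the $n-1$ consecutive pairs must be distinguished by some hidden unit, so $h(m+1)\ge n-1$. ■

In particular, $h^*(n,d,1)=\lfloor n/2\rfloor$: no single input improves on the sum of squares.

### B. Representation Properties for Large Training Sets

We now show that Proposition 5 is sharp up to an additive constant. The main step is a bound on the number of short circuits.

*Proposition 6:* For $\psi^*$, there is a constant $C_0$ such that any set of $n$ patterns contains at most $C_0n^{j-2}$ circuits of size $j$, for $3\le j\le m+2$.

*Proof:* Fix an independent subset $G$ of size $j-3\le m-1$. Call a triple of further patterns an *edge* if its union with $G$ is a circuit. There are at most $n^{j-3}$ choices of $G$, so it suffices to bound the number of edges by $C_0n$.

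An edge and $G$ span a subspace of dimension $j-1\le m+1$. The same subspace is spanned by $G$ and any two points of the edge. By Proposition 4, it accounts for fewer than $L^2$ edges through any one point.

Put $\epsilon=1/(4d)$. Choose an integer $K>4dm$ so large that $K$ independent trials, each with success probability $\epsilon^2$, give at least two successes with probability at least $2/3$.

Suppose that some nonempty set $U$ has each of its points in at least $KL^2$ edges contained in $U$. For each $x\in U$, select $K$ such edges through $x$ with distinct subspaces. These edges meet only in $x$, since two points of an edge determine its subspace. In particular, $|U|>K$.

Form $T\subset U$ by including each point independently with probability $\epsilon$. Let $Y$ consist of those $x\in U\setminus T$ for which at least two selected edges have both of their other points in $T$. Each point of $U$ belongs to $Y$ with probability at least $\frac34\cdot\frac23=\frac12$.

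A point of $Y$ lies in two distinct subspaces of dimension $j-1$, both defined over $G\cup T$. Their intersection has dimension at most $m$. By (4),

$$|Y|\le d(|G|+|T|).$$

Taking expectations gives $|U|/2\le dm+|U|/4$. Thus $|U|\le4dm<K$, a contradiction.

Every nonempty set of patterns therefore has a point lying in fewer than $KL^2$ of its edges. Deleting such points one at a time shows that there are at most $KL^2n$ edges. ■

*Theorem 1:* For every $d$ and $m$ there is a constant $C(d,m)$ such that, for all $n$,

$$\left\lceil\frac{n-1}{m+1}\right\rceil\le h^*(n,d,m)\le h_{\psi^*}(n)\le\frac n{m+1}+C(d,m).$$

*Proof:* Only the last inequality remains to be proved. Let $a=|A|\le n/2$. If $a\le n/(2m+2)$ or $a\le m$, cover $A$ by single patterns and apply Proposition 1b). Assume that neither condition holds.

Call an $(m+1)$-subset $I$ of $A$ *blocked* if its span contains some $b\in B$. In that case $I\cup\{b\}$ contains a circuit through $b$, of some size $j$ with $3\le j\le m+2$. This circuit determines $j-1$ elements of $I$. By Proposition 6, the number of blocked subsets is at most

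$$\sum_{j=3}^{m+2}C_0n^{j-2}\,n^{m+2-j}=mC_0n^m .$$

Order $A$ at random and cut it into $\lfloor a/(m+1)\rfloor$ groups of size $m+1$, leaving at most $m$ patterns over. We have

$$\binom a{m+1}\ge\Big(\frac a{m+1}\Big)^{m+1}\ge\Big(\frac n{2(m+1)^2}\Big)^{m+1}.$$

There are at most $n$ groups, so the expected number of blocked groups is at most

$$C_1=mC_0\big(2(m+1)^2\big)^{m+1}.$$

Choose an ordering with at most $C_1$ blocked groups. Cover $A$ by the unblocked groups and by the remaining patterns taken singly. Proposition 1b) gives a network with at most

$$\frac{2a}{m+1}+2(m+1)C_1+2m$$

hidden units. ■

For comparison, suppose that all monomials of degree at most $q$ are supplied as inputs. This adds $\binom{d+q}{q}-d-1$ inputs, and alternate labels on a line still require $(n-1)/q$ units. Theorem 1 reaches that rate with $q-1$ added inputs.

The constant in Theorem 1 is not explicit. When the added inputs outnumber the original ones, a different construction gives an explicit bound.

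*Theorem 2:* If $m\ge4d$, then

$$h_{\psi^*}(n)\le\frac{n}{(\sqrt m-\sqrt d)^2}+2\log_2n .$$

*Proof:* Put $\theta=\sqrt{d/m}\le1/2$ and $j=m+1-\lceil\sqrt{md}\,\rceil$, so that $j\ge m(1-\theta)$.

Start with $A_0=A$. Split $A_i$ into $\lceil|A_i|/j\rceil$ groups of size at most $j$, and call the flats of $S$ that they span the flats of level $i$. Let $A_{i+1}$ consist of the patterns in these flats whose label is opposite to that of $A_i$. By (4), $|A_{i+1}|\le\theta|A_i|$. Hence there are at most $\log_2n$ nonempty levels.

Let $N_i(x)$ be the number of flats of level $i$ containing $x$. For large $M$, consider

$$-\tfrac12+\sum_i(-M)^iN_i(x).$$

A pattern lying in none of the flats belongs to $B$, and receives a negative output. Any other pattern receives the label of $A_i$, where $i$ is the last level that contains it. This label is correct, since otherwise the pattern would belong to $A_{i+1}$, and so to a later level.

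By Proposition 1a), the number of units is at most

$$\sum_i2\lceil|A_i|/j\rceil\le\frac{n}{j(1-\theta)}+2\log_2n .$$

Finally, $j(1-\theta)\ge m(1-\theta)^2=(\sqrt m-\sqrt d)^2$. ■

### C. Extension to All Values of the Parameters

To cover the case of few inputs in high dimension, we use two known results. The first is the higher-dimensional Sylvester–Gallai theorem.

*Theorem 3 (Hansen [16]):* A finite set of nonzero, pairwise nonproportional real vectors of rank $r\ge3$ has a flat of rank $r-1$ that consists of a flat of rank $r-2$ and exactly one further vector.

*Theorem 4 (Horn [17], Edmonds [18]):* A finite family of vectors, with repetitions allowed, splits into $E$ independent subfamilies if and only if every subfamily $T$ satisfies $|T|\le E\operatorname{rank}T$.

The following consequence of Theorem 3 was observed by Bonnice and Edelstein [19].

*Proposition 7:* A finite set of patterns of rank $r\ge1$ has an independent flat with at least $r/2$ elements.

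*Proof:* For $r\le2$, take one pattern. Otherwise, let $F\cup\{x\}$ be the flat given by Theorem 3. By induction, $F$ has an independent flat $I$ with at least $(r-2)/2$ elements. Any pattern other than $x$ in the span of $I\cup\{x\}$ lies in $F$. Since $x$ is outside the span of $F$, such a pattern lies in the span of $I$, and so belongs to $I$. Thus $I\cup\{x\}$ is an independent flat. ■

*Proposition 8:* Let $E$ be an integer such that $|T|\le E\operatorname{rank}T$ for all $T\subset S$. Then $2E(2E+1)$ units realize any dichotomy of $S$.

*Proof:* By Theorem 4, split $A$ into $E$ independent sets, and let $I$ be one of them. Each $b\in B$ in the span of $I$ has a unique expansion in $I$. Its support $I_b$ has at least two elements.

Any set $B'$ of these patterns satisfies $|B'|\le E\,|\bigcup_{b\in B'}I_b|$. By Hall's marriage theorem, we can select an element of each $I_b$ so that no element is selected more than $E$ times. Draw an arc from the selected element to another element of $I_b$.

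The resulting graph on $I$ has outdegree at most $E$. Every subgraph therefore has a vertex of degree at most $2E$, and the graph can be properly colored with $2E+1$ colors. No color class contains a whole set $I_b$, so no color class spans a pattern of $B$. Apply Proposition 1b). ■

*Theorem 5:* Put $D=1+d/(m+1)$ and $E=\lceil2D\rceil$. For all $n,d,m$,

$$h_{\psi^*}(n)\le\frac{8n}{m+1}+\min\big\{4D\,(1+\ln(m+1)),\ 2E(2E+1)\big\}.$$

In particular, $h_{\psi^*}(n)\le8n/(m+1)+72$ whenever $m\ge d$.

*Proof:* By (5), any $s\ge1$ patterns have rank at least

$$\rho(s)=\max\Big\{1,\ \frac{s(m+1)}{s+p}\Big\}.$$

Repeatedly remove from the remaining set the flat supplied by Proposition 7. By Proposition 1c), each removal costs two units. It takes the size from $s$ to some $s'\le s-\rho(s)/2$. Since $\rho$ is nondecreasing, the cost is at most $\int_{s'}^s4\,dt/\rho(t)$.

We have $p=D(m+1)$ and

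$$\frac1{\rho(t)}=\min\Big\{1,\ \frac1{m+1}+\frac Dt\Big\}.$$

Splitting the range of integration at $D$ and at $p$ gives

$$\int_0^n\frac{dt}{\rho(t)}\le D+D\ln(m+1)+\frac{2n}{m+1}.$$

This proves the first bound.

For the second, stop as soon as at most $p$ patterns remain. Until then, each step removes at least $(m+1)/4$ patterns, so at most $8n/(m+1)$ units are spent. By (5), every subset $T$ of the remainder satisfies $|T|\le2D\operatorname{rank}T$, and Proposition 8 applies. If $m\ge d$, then $E\le4$. ■

### D. Optimality of the CBP Model

Theorem 5 contains a term that grows with $d/m$. Such a term is necessary. In high dimension, continuity prevents further inputs from adding anything to the circular one.

*Theorem 6:* If $d\ge2mn$, then $h^*(n,d,m)=\lfloor n/2\rfloor$.

*Proof:* The upper bound is attained by CBP [7]. For the lower bound we use Dold's form of the Borsuk–Ulam theorem [20]: if a nontrivial finite group acts freely on the spheres $S^a$ and $S^b$, and there is a continuous equivariant map $S^a\to S^b$, then $a\le b$.

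Let $\psi$ be continuous. Choose a prime $q$ with $n<q<2n$, and put $\omega=e^{2\pi i/q}$. Regard $\mathbb C^{mn}$ as a subspace of $\mathbb R^d$. On its unit sphere, consider the map

$$z\longmapsto\Big(\psi(\omega^kz)-\frac1q\sum_{l=0}^{q-1}\psi(\omega^lz)\Big)_{k=0}^{q-1}.$$

Its values lie in a space of dimension $m(q-1)<2mn$. Multiplication of $z$ by $\omega$ corresponds to a cyclic shift of the values. Since $q$ is prime and the components sum to zero, the shifts act freely away from the origin. By Dold's theorem the map has a zero.

Hence $\psi$ is constant on the vertices of a planar regular $q$-gon. On these vertices, every hidden unit is an ordinary perceptron in the plane, and changes value at most twice around the polygon.

Choose $2\lfloor n/2\rfloor$ vertices and label them alternately in cyclic order. Every change of label requires a change in some hidden unit, so at least $\lfloor n/2\rfloor$ units are needed. ■

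*Corollary 2:* Put $\Lambda=\min\{n,\,1+(n+d)/m\}$. There are absolute constants $c,C>0$ such that

$$c\,\Lambda\le h^*(n,d,m)\le C\,\Lambda\ln(m+1).$$

The logarithm can be omitted if $m\ge d$, or $n\ge d\ln(m+1)$, or $d\ge mn$.

*Proof:* Proposition 5 gives $h^*\ge1$ and $h^*\ge n/(4m)$. Theorem 6, applied to $\min\{n,\lfloor d/(2m)\rfloor\}$ patterns when this number is at least two, gives

$$h^*\ge\min\{\lfloor n/2\rfloor,\lfloor d/(4m)\rfloor\}.$$

Thus $\min\{n,d/m\}\le8h^*$, and $\Lambda\le1+n/m+\min\{n,d/m\}\le13h^*$.

The general upper bound follows from Theorem 5 and $h^*\le n/2$. For $m\ge d$, use the last statement of Theorem 5. For $m<d$ and $n\ge d\ln(m+1)$, we have $D\ln(m+1)\le2n/m$. For $d\ge mn$, we have $\Lambda=n$. ■

## IV. Comparison with Single-Layer Networks

### A. One Unit and Three Units

The classical alternative to a hidden layer is one unit with many fixed inputs [1]. Let $m_h$ be the least $m\ge1$ for which $h^*(n,d,m)\le h$. The estimates for $m_1$ below are essentially known [8], [10], and are proved here for comparison.

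*Theorem 7:* For $n\ge8$,

$$(\lfloor n/2\rfloor-1)\,d\ \le\ m_1\ \le\ (n-1)(d+1),$$

$$\max\Big\{\frac{n-4}3,\ \frac d{16}\Big\}\ \le\ m_3\ \le\ \Big\lceil\frac{2n}3\Big\rceil+2d .$$

The last bound is attained with an output unit that takes a simple majority vote.

*Proof:* One unit realizes all dichotomies of an independent set. Conversely, a nontrivial linear relation among patterns has coefficients of both signs, and one unit cannot realize the dichotomy given by these signs. So one unit suffices exactly when any $n$ patterns are independent.

By (5), a circuit of rank $r\le n-1$ for $\psi^*$ requires $m+1\le r(d+1)$. This proves the upper bound on $m_1$.

For the lower bound, put $k=\lfloor n/2\rfloor$ and choose centers $z_1,\dots,z_k$ at mutual distances greater than two. On the unit sphere of $(\mathbb R^d)^k$, the map

$$(y_1,\dots,y_k)\longmapsto\sum_{i=1}^k\big[\xi(z_i+y_i)-\xi(z_i-y_i)\big]$$

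is continuous and odd, and its first coordinate is zero. If $d+m<kd$, it vanishes somewhere by the Borsuk–Ulam theorem. This gives a dependence among at most $n$ distinct patterns.

The lower bounds on $m_3$ follow from Proposition 5 and from Theorem 6 applied to eight patterns.

Finally, let $m\ge2n/3+2d$ and use $\psi^*$. If $s\le n$ patterns had rank $r<2s/3$, then $s-r>r/2$ and $m+1-r>2d$, contrary to (5). Hence $2|T|\le3\operatorname{rank}T$ for every $T\subset S$.

List each pattern of $S$ twice. By Theorem 4, the list splits into three independent families, and the two copies of a pattern necessarily fall in different families. Let the stimulus of the $j$th unit interpolate the labels $\pm1$ on the $j$th family. Every pattern is then classified correctly by at least two of the three units. ■

The three units have $2n+9d+O(1)$ weights in all. Any single-unit scheme with the same guarantee has at least $\lfloor n/2\rfloor d$ weights.

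### B. Number of Weights and Generalization

The network (1) has $W=h(p+1)+1$ adjustable weights. To realize all dichotomies of all sets of $n$ patterns, the fully connected MLP and CBP networks both use order $nd$ weights. Fixed inputs reduce this to one weight per pattern, which is the leading term of Baum's count for general position in high dimension.

*Corollary 3:* Suppose that $n/(d\log n)\to\infty$. The least $W$, over all $m$ and all continuous $\psi$, for which (1) realizes every dichotomy of every $n$ patterns is $(1+o(1))\,n$.

*Proof:* Proposition 5 gives $W\ge n$. For the upper bound, choose $m$ with $m/d\to\infty$ and $(m\log n)/n\to0$, and apply Theorem 2. ■

The bound $d_{\mathrm{VC}}\le2W\log_2(e(h+1))$ on the Vapnik–Chervonenkis dimension [21] holds for any fixed inputs. Taking $m=d$ less than doubles this bound relative to the MLP. By Theorem 5, it raises the number of arbitrarily placed patterns that can always be classified from $h+1$ to at least $\lfloor(h-72)(d+1)/8\rfloor$. This is the kind of enlargement sought in [7], with a gain proportional to the dimension.

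All the upper bounds on hidden units also hold for sigmoidal units. On a finite set, one lowers the biases slightly so that no stimulus vanishes, and then increases the gains. The lower bounds are claimed only for threshold units.

## V. Concluding Remarks

The values $n-1$ for the MLP and $\lfloor n/2\rfloor$ for CBP are the first two cases of a general law. For large training sets, each fixed input lets every hidden unit account for one more pattern, in any dimension and for any position of the data. When the dimension is large compared with the training set, the circular input already provides all the gain that is available.

Two quantitative questions remain. We have not removed the logarithm in Corollary 2 when $m<d$ and $d/m<n<d\ln(m+1)$. We have also not determined the order of $m_2$, which lies between $n+d$ and $nd$. Like the capacity results that they extend, our theorems concern exact representation with real weights. They give no bound on margins and no guarantee for training by backpropagation.

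## Appendix I. Existence of Generic Inputs

We prove Proposition 2. For every choice of coefficients, the series (3) is an entire function of $u$. The map $u$ is smooth and injective.

Suppose that (2) fails for distinct patterns $x_1,\dots,x_s$. Then the point $(x_i,\psi(x_i))_{i\le s}$ lies in a real algebraic subset of $\mathbb R^{s(d+m)}$ that is defined over $\mathbb Q$ and has dimension less than $sm$. There are countably many such sets, and each is a finite union of smooth manifolds of dimension less than $sm$.

It is therefore enough to fix $s$ and one such manifold $V$, restricted to the open part where the $x_i$ are distinct. We must show that, with probability one, no point $(x_i,y_i)_{i\le s}$ of $V$ satisfies

$$\psi(x_i)=y_i,\qquad i=1,\dots,s. \tag{6}$$

The exceptional set of coefficients is measurable. Indeed, $V$ is a countable union of compact sets, so the exceptional set is a countable union of compact sets in the product topology.

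Fix all coefficients with $|\alpha|\ge s$, and let $c\in\mathbb R^M$ collect the others. Polynomials of degree less than $s$ interpolate arbitrary values at the $s$ distinct points $u(x_i)$. Hence, at each point of $V$, (6) is a system of $sm$ independent affine equations in $c$.

The solutions in $V\times\mathbb R^M$ therefore form a smooth manifold of dimension $\dim V+M-sm<M$. Its projection on $\mathbb R^M$ has measure zero. Fubini's theorem completes the proof. ■

## Appendix II. Patterns in a Subspace of Dimension $m+1$

We prove Proposition 4. The map $\psi^*$ is the composition of a semialgebraic map into $[-1,1]^d$ with a map analytic near that cube. It is therefore definable in the o-minimal structure of globally subanalytic sets [22]. In a definable family of sets, the number of connected components is uniformly bounded [23, Ch. 3].

Consequently there is an $L$ such that, for every subspace $V\subset\mathbb R^p$, the set $\{x:\xi(x)\in V\}$ has at most $L$ components. It remains to show that each component is a point when $\dim V\le m+1$.

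Suppose that a component $Z$ has more than one point. Some coordinate $x_i$ is nonconstant on $Z$, and so takes infinitely many rational values there. Choose a basis $T\subset Z$ of the span $V'$ of $Z$.

If $y\in Z$ has $y_i=t\in\mathbb Q$, then $\xi(y)$ lies in the subspace of $V'$ given by $\xi_i=t\,\xi_0$, where $\xi_0$ is the constant coordinate. This subspace is defined over $T$. It is proper because $x_i$ is nonconstant on $Z$, so its dimension is at most $m$.

By (4), there are at most $d|T|$ such points $y$ outside $T$. This contradicts the existence of infinitely many of them. ■
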